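\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\av}{av}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\ba}{\mathbf a}
\newcommand{\bk}{\mathbf k}
\newcommand{\bt}{\mathbf t}
\newcommand{\bu}{\mathbf u}
\newcommand{\bo}{\mathbf 0}
\newcommand{\M}{\mathcal M}

\begin{document}

\title{Optimal windows for local additive estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local additive estimator of Park and Seifert fits an additive model to the observations
in a cube around the point of interest. With four derivatives and uniform design its mean
squared error is of order $n^{-8/(9+d)}$, and further smoothness does not help. We determine
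what can be gained by changing only the set of observations that is used. Suppose that the
regression function is the sum of an additive function of H\"older smoothness $2$ and an
arbitrary function of known smoothness $s\ge2$, and that the unknown design density is
positive and has smoothness $s$. We construct a nonrandom finite union of boxes on which
ordinary local linear smooth backfitting estimates the regression function at an interior
point with conditional mean squared error $O_p(n^{-2s/(2s+d)}+n^{-4/5})$. No estimator has a
better rate on this class. In particular, for $s\ge2d$ one misspecified additive fit attains
the one--dimensional rate. If $s>2$ and the window is a rescaled copy of a fixed set whose
boundary avoids the point, the best rate under the usual bandwidth conditions is
$n^{-4s/(5s+2d-2)}$. For $s=4$ this is the rate of the cube. The constants in the
construction are large, and the results concern rates only.
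\end{abstract}

\section{Introduction}

An additive regression function with two derivatives can be estimated with squared error of
order $n^{-4/5}$ in any dimension $d$ (Stone 1985), for instance by the smooth backfitting
estimator (SBE) of Mammen, Linton and Nielsen (1999). If the regression function is not
additive, the SBE converges to its additive projection (Lu et al.\ 2007), and a model bias
remains.

One remedy is to enlarge the model. Studer, Seifert and Gasser (2005) add a penalized
nonadditive part, and Lin, Song and Liu (2014) connect local linear and local additive fits.
Park and Seifert (2008) keep the additive estimator as it is and restrict the data. Their
{\it local additive estimator} applies the SBE with bandwidth $h$ to the observations in the
cube $[\x_0\pm w]$ and evaluates the fit at $\x_0$. For uniform design and four continuous
derivatives they obtain a mean squared error (MSE) of order
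\begin{equation}\label{e:ps}
h^4+w^8+(nw^{d-1}h)^{-1},
\end{equation}
and hence the rate $n^{-8/(9+d)}$ for $d\le8$. Writing a rate as $n^{-4/(4+\tilde d)}$, they
call $\tilde d$ the {\it equivalent dimension}. It equals $d$ for the local linear estimator
and $(d+1)/2$ for theirs. They note that more derivatives bring no improvement, because the
interactions $x_j^2x_k^2$ leave a bias of order $w^4$.

We ask how far this method can go when the cube is replaced by another set. The additive
estimator is not modified, the observations are not weighted, and only one fit is computed.
The set must be chosen without knowing the design density. This is the main difficulty, since
the additive projection depends nonlinearly on that density.

Assume that the additive part of the regression function has smoothness $2$, and that the
remaining part and the positive design density have smoothness $s\ge2$. We construct a subset
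of $[\x_0\pm w]$, with a second scale $\tau$ between $h$ and $w$, for which (\ref{e:ps})
becomes
\[
h^4+\tau^{2s}+(n\tau^d)^{-1}+(nw^{d-1}h)^{-1}.
\]
The size $w$ of the window no longer enters the bias. With $w$ fixed this gives
$\tilde d=\max(1,2d/s)$ for every $d\ge2$, which no estimator can improve. With $\tau$
proportional to $w$ the window has a fixed shape and $\tilde d=1+2(d-1)/s$. We show that no
fixed shape whose boundary avoids $\x_0$ does better under the bandwidth conditions of Park
and Seifert. Their value $(d+1)/2$ is therefore optimal among such shapes when $s=4$. Other
fixed shapes improve on it when $s>4$, and windows with two scales do so already at $s=4$.

The rates $n^{-4/5}$ and $n^{-2s/(2s+d)}$ are classical (Stone 1980, 1985). What is new is
that a misspecified additive fit attains them once suitable observations are discarded.
Several ingredients have precedents. Box and Draper (1959) reduce the bias of a misspecified
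polynomial fit by matching moments of the design. Sidorenko and Riedel (1993) characterize the
univariate kernels that arise from local polynomial fits with nonnegative weights. In an
additive two--way table, a missing cell is estimated by alternating sums along paths of
observed cells; see Chen, Xi and Yu (2024). We force the SBE to form such a sum, and arrange
that the sum is a Richardson extrapolation, as in Schucany and Sommers (1977). The use of
interleaved systems of intervals is reminiscent of Kolmogorov (1957).

Section~\ref{sec:main} contains the construction, the main results and the analysis of the
bias. Section~\ref{sec:comp} compares the rates. The probabilistic arguments are in the
Appendix.

\section{Local additive estimation on general windows}\label{sec:main}

\subsection{Preliminaries}

Let $(\X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\X,Y)$, where $\X$ has density
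$f$ on $[-1,1]^d$ and $d\ge2$. Put $r(\x)=E[Y|\X=\x]$ and $\varepsilon=Y-r(\X)$. We always
assume $[\x_0\pm w]\subset[-1,1]^d$, so that $w\le1$, and translate coordinates so that
$\x_0=\bo$.

Fix $s\ge2$ and $L\ge2^d$, and put $m=\lceil s\rceil$. The H\"older norm $|g|_s$ is the
maximum of the supremum norms of the partial derivatives of order at most $m-1$ and of the
H\"older constants, with exponent $s-m+1$, of those of order $m-1$. Thus $|g|_2<\infty$ means
that $g$ has Lipschitz first derivatives. Our assumptions are as follows.

\begin{itemize}
\item[(A.1)] $r$ belongs to the class $\mathcal R_s$ of functions
$r_1(x_1)+\dots+r_d(x_d)+r_*(\x)$ with $|r_j|_2\le L$ and $|r_*|_s\le L$.
\item[(A.2)] $|f|_s\le L$ and $f\ge1/L$.
\item[(A.3)] $K$ is a symmetric Lipschitz probability density with support in $[-1,1]$ and
$K(0)>0$.
\item[(A.4)] $E[\varepsilon^2|\X]\le\sigma^2$.
\end{itemize}
The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on
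$d,s,L,K,\sigma$ unless stated otherwise. We write $|A|$ for Lebesgue measure and $\av_A$ for
the average over $A$ with respect to it. The MSE is conditional on the design.

A {\it window} is a set $D\subset[\x_0\pm w]$ that is the closure of its interior and whose
coordinate projections $S_1,\dots,S_d$ contain $0$ as an interior point. It need not contain
$\x_0$. For $u,x\in S_j$ let
\[
K_j(u,x)=K\Big(\frac{u-x}h\Big)\Big/\int_{S_j}K\Big(\frac{u'-x}h\Big)\,du'
\]
be the usual boundary corrected kernel. Let $\M$ be the space of functions
\[
\eta(\bu,\x)=\sum_{j=1}^d\eta_j(u_j,x_j),\qquad
\eta_j(u,x)=\alpha_j(u)+\beta_j(u)\frac{x-u}h,\qquad \alpha_j,\beta_j\in L_2(S_j).
\]
The local linear SBE for the observations in $D$ is a minimizer $\hat\eta\in\M$ of
\begin{equation}\label{e:crit}
\sum_{i:\X_i\in D}\ \int_{S_1\times\dots\times S_d}\{Y_i-\eta(\bu,\X_i)\}^2
\prod_jK_j(u_j,X_{ij})\,d\bu .
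\end{equation}
This projection form is due to Mammen et al.\ (1999); see also Hiabu, Mammen and Meyer
(2022). The local additive estimator with window $D$ is
\[
\hat r_D=\hat\eta(\bo,\bo)=\sum_j\hat\alpha_j(0).
\]
It is {\it defined} if there is a minimizer whose coefficients are continuous at $0$ and all
such minimizers give the same value. For $D=[\x_0\pm w]$ it is the estimator of Park and
Seifert.

Write $\bar\eta_j(x)=\int_{S_j}\eta_j(u,x)K_j(u,x)\,du$ and
$\bar\eta(\x)=\sum_j\bar\eta_j(x_j)$. With $\bk_{ij}(u)=(1,(X_{ij}-u)/h)^\top$, the normal
equations state that for almost all $u\in S_j$
\begin{equation}\label{e:normal}
\sum_{i:\X_i\in D}K_j(u,X_{ij})\,\bk_{ij}(u)
\Big\{Y_i-\hat\eta_j(u,X_{ij})-\sum_{k\ne j}\bar{\hat\eta}_k(X_{ik})\Big\}=0 .
\end{equation}

\subsection{Construction of the window}

We first produce several disjoint copies of an interval that smooth functions can hardly tell
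apart. An additive component is free to take unrelated values on different copies.

\begin{lem}\label{lem:copy}
Let $\nu_1,\dots,\nu_A$ be finite measures, each with a density that is positive on a compact
interval and zero elsewhere. Let $\nu_1$ be a multiple of Lebesgue measure on $[-1,1]$. For
every small $\theta>0$ there are disjoint sets $Z_1,\dots,Z_A$ such that
\[
\int_{Z_a}p(x)\,dx=\theta\int p\,d\nu_a\qquad\text{for all polynomials $p$ of degree less
than $m$.}
\]
Each $Z_a$ is a finite union of nondegenerate closed intervals in the interior of the support
of $\nu_a$, and $0$ is an interior point of $Z_1$.
\end{lem}

\begin{proof}
Take an odd $k\ge m$. The $k$--point Gauss rule of $\nu_a$ has interior nodes and positive
weights, and the middle node for $\nu_1$ is $0$. The weights of an interpolatory rule depend
continuously on its nodes. We can therefore move the nodes for $a\ge2$ slightly, so that all
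$kA$ nodes are distinct, and still have rules with positive weights that are exact for degree
less than $k$. For the nodes $x_1,\dots,x_k$ of $\nu_a$, consider the equations
\[
\sum_{i=1}^k\omega_i\int_{-1/2}^{1/2}(x_i+\theta\omega_iz)^l\,dz=\int x^l\,d\nu_a,
\qquad l=0,\dots,k-1 .
\]
At $\theta=0$ they are solved by the weights of the rule, and the Jacobian with respect to
$\omega$ is a Vandermonde matrix. By the implicit function theorem they have a nearby
positive solution for small $\theta$. Let $Z_a$ be the union of the intervals with centers
$x_i$ and lengths $\theta\omega_i$.
\end{proof}

The copies are joined according to a graph. Its vertices are the integers modulo
$N=2^m(2m+1)$. Each pair $\{2i,2i+1\}$ is joined by an edge of color $1$. Each pair
$\{2i-1,2i\}$ is joined by $d-1$ edges, of colors $2,\dots,d$. So every vertex $v$ meets
exactly one edge $e(v,j)$ of each color $j$. Every edge joins an even and an odd vertex.
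Hence, for any numbers $\gamma_e$,
\begin{equation}\label{e:alt}
\sum_v(-1)^v\gamma(v)=0,\qquad\text{where }\gamma(v)=\sum_{e\ni v}\gamma_e .
\end{equation}

Choose a list $l_0,\dots,l_{2^m-1}$ that contains each $l\in\{0,\dots,m\}$ exactly
$\binom ml$ times, with $l_0=0$ and $l_i\equiv i\pmod2$. This is possible because the binomial
coefficients with even $l$ and those with odd $l$ both sum to $2^{m-1}$. Call the vertices
$v_i=i(2m+1)$ {\it marked}. Put $\lambda_{v_i}=l_i/m$, and $\lambda_v=1$ at all other vertices.
Then $\lambda_0=0$ and $\lambda_v\ge1/m$ for $v\ne0$. Put $t_v=\lambda_v\tau$.

Let $\mu$ be $m$ times Lebesgue measure on $[-1,1]$, and let $U_v$ be the uniform distribution
on $[-\lambda_v,\lambda_v]$. Apply Lemma~\ref{lem:copy}, with a fixed $\theta=\theta(d,m)$, to
the following list: $\mu$; the two measures $U_v$ and $\mu-U_v$ for each $v\ne0$; and Lebesgue
measure on $[0,1]$, once for each edge. For $0<\tau\le w/4$ define the following sets.
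\begin{itemize}
\item $I_0$ is $\tau$ times the set for $\mu$.
\item For $v\ne0$, $J_v$ is $\tau$ times the set for $U_v$, and $I_v$ is the union of $J_v$
and $\tau$ times the set for $\mu-U_v$. We put $J_0=\emptyset$, and $I_e=I_v\cup I_{v'}$ for
an edge $e$ with ends $v,v'$.
\item Cut $B=[w/2,w]$ into $\lfloor w/(2\tau)\rfloor$ equal intervals. $B_e$ is the union of
the affine images in these intervals of the subset of $[0,1]$ that belongs to $e$.
\end{itemize}
The {\it core} of a vertex $v\ne0$ and the {\it arm} of an edge $e$ of color $j$ are
\[
Q_v=J_v^{\,d},\qquad Q_e=\{\x:\ x_j\in I_e,\ x_k\in B_e\text{ for all }k\ne j\}.
\]
The window $D_{w,\tau}$ is the union of all cores and arms, which are disjoint. It depends
only on $d,m,w,\tau$, and $D_{w,\tau}=wD_{1,\tau/w}$. Vertex $0$ has no core. The point
$\x_0$ takes its place and does not belong to the window.

We record three properties. First, the connected components of each $S_j$ have lengths and
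mutual distances at least $c\tau$. Second, $|J_v|=\theta\tau$ for $v\ne0$,
$|I_e|=4m\theta\tau$ and $|B_e|=\theta w/2$. We put
\[
\kappa=(|J_v|/|B_e|)^{d-1}=(2\tau/w)^{d-1}.
\]
Third, by Taylor's theorem on intervals of length at most $2\tau$,
\begin{equation}\label{e:quad}
\av_{I_v}g=\av_{[-\tau,\tau]}g+O(\tau^s),\quad
\av_{J_v}g=\av_{[-t_v,t_v]}g+O(\tau^s),\quad
\av_{B_e}g=\av_Bg+O(\tau^s),
\end{equation}
whenever $|g|_s\le C$ on the interval on the right (and $v\ne0$ in the middle formula). These
formulas extend to product sets, one coordinate at a time.

\subsection{Main result}

\begin{thm}\label{thm:main}
Assume (A.1)--(A.4) and let $D=D_{w,\tau}$. There are constants $c_0\in(0,1/4]$ and $C$ with
the following property. If $h\le c_0\tau$ and $\tau\le c_0w$, then there is an event $\Omega$,
determined by $\X_1,\dots,\X_n$ and not depending on $r$, such that
$\Pr(\Omega^c)\le C/(n\tau^dh^2)$, the estimator $\hat r_D$ is defined on $\Omega$, and
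\[
E\big[\{\hat r_D-r(\x_0)\}^2\,1_\Omega\big]\le
C\Big\{h^4+\tau^{2s}+\frac1{n\tau^d}+\frac1{nw^{d-1}h}\Big\}.
\]
\end{thm}

The idea is as follows. An arm $Q_e$ leaves one constant free, which can be added to the fit
on $I_e$ and subtracted on $B_e$. These constants are used to match the level of the data in
every core. By (\ref{e:alt}), the level at the missing core is then an alternating sum of the
levels at the others. The marked vertices turn this sum into an $m$th difference with respect
to the size of the core. The fits on different cores interact in a way that depends on $f$,
but the interaction loses a factor $\tau$ at each step in the graph. The unmarked vertices
keep the marked ones far enough apart for it to be negligible.

The next proposition makes this precise. It gives an additive function that nearly solves the
population normal equations on $D$ and nearly equals $r$ at $\x_0$. The Appendix deduces
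Theorem~\ref{thm:main} from it.

\begin{prop}\label{prop:bias}
Assume (A.1) and (A.2), and let $D=D_{w,\tau}$ with $\tau/w$ below a small constant. There is
a function $g(\x)=\sum_jg_j(x_j)$, with $|g_j|_2\le C$ on every component of $S_j$, such that
$\rho=r-g$ has the following properties.
\begin{itemize}
\item[(a)] $\rho(\x_0)=O(\tau^s)$.
\item[(b)] For all $j$ and $x\in S_j$, the average of $\rho f$ over the section
$\{\x\in D:x_j=x\}$ is $O(\tau^s)$.
\item[(c)] The average of $\rho f$ over every core is $O(\tau^s)$.
\end{itemize}
\end{prop}

\begin{proof}
The functions $r_j$ in (A.1) can be added to the $g_j$ at the end, so assume $|r|_s\le L$.

\medskip\noindent{\it Step 1: equations on full intervals.}
For an edge of color $j$, let $(x,\y)$ denote the point with $j$th coordinate $x$ and other
coordinates $\y=(y_k)_{k\ne j}$. The symbols $\av_\y$, $\av_a$ and $\av_\ba$ denote averages
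over $\y\in B^{d-1}$, $a\in[-1,1]$ and $\ba\in[-1,1]^d$. A subscript $-k$ means that
coordinate $k$ is held fixed. Put $\phi_j(x)=\av_\y f(x,\y)$.

Give $L_2(B^{d-1})$ the inner product $\av_\y[G(\y)H(\y)f(0,\y)]$. Let $\mathcal G_j$ be the
subspace of additive functions orthogonal to the constants, and $\pi_j$ the orthogonal
projection onto it. By (A.2) the norm is equivalent to the unweighted one. So $\mathcal G_j$ is
closed, and each of its elements has additive components of norm at most $C$ times its own.

The unknowns are $G_e\in\mathcal G_j$ for each edge $e$ of color $j$, and
$z_v=(z_{v1},\dots,z_{vd})$ with $z_{vj}\in L_2[-1,1]$ for each vertex $v$, including $v=0$.
Define
\begin{align*}
\psi_e(x)&=\av_\y\big[\{r(x,\y)-G_e(\y)\}f(x,\y)\big]/\phi_j(x),\\
R_v(\ba)&=r(t_v\ba)-\sum_k\{\psi_{e(v,k)}(t_va_k)+z_{vk}(a_k)\},\\
F_v&=\av_\ba[R_v(\ba)f(t_v\ba)]\,/\av_\ba f(t_v\ba),\\
H_e(\y)&=\av_a\big[\{r(\tau a,\y)-G_e(\y)-\psi_e(\tau a)\}f(\tau a,\y)\big]
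-\frac1{4m}\sum_{v\in e}\av_a\big[z_{vj}(a)f(t_va,\y)\big].
\end{align*}
We shall solve
\begin{align}
z_{vj}(a_j)&=\kappa\,\av_{\ba_{-j}}\big[\{R_v(\ba)-F_v\}f(t_v\ba)\big]/\phi_j(t_va_j),
\label{e:z}\\
G_e&=G_e+\pi_j\{H_e/f(0,\cdot)\}.\label{e:G}
\end{align}
Equation (\ref{e:z}) and the definition of $F_v$ give $\av_a[z_{vj}(a)\phi_j(t_va)]=0$. With
the definition of $\psi_e$ this yields $\av_\y H_e=0$. So by (\ref{e:G}) a solution makes
$H_e/f(0,\cdot)$ orthogonal to all additive functions, that is,
\begin{equation}\label{e:H}
\av_{\y_{-k}}H_e=0\qquad(k\ne j).
\end{equation}

\medskip\noindent{\it Step 2: solution and expansion.}
Collect the unknowns in a vector $\xi$, and write (\ref{e:z})--(\ref{e:G}) as
$\xi=\xi^0+T\xi$. In Steps 2 and 3 we hold $w$ and $\kappa$ fixed and treat the entries of
$\bt=(\tau,(t_v)_v)$ as independent variables.

The operator $T$ has blocks indexed by vertices and edges. An off--diagonal block is zero
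unless it connects a vertex to an incident edge. The blocks $T_{vv}$, $T_{ve}$, $T_{ev}$, the
entry $\xi^0_v$ and the affine map $\xi\mapsto F_v$ depend on $\bt$ only through $t_v$. The
block $T_{ee}$ and the entry $\xi^0_e$ depend on $\bt$ only through $\tau$. Apart from the
fixed projections $\pi_j$, all these objects are built by multiplication and averaging from
$r$, $f$ and reciprocals of averages of $f$, evaluated at points $t\ba$ or $(ta,\y)$. As
functions of $t$, these have H\"older norm $|\cdot|_s\le C$, uniformly in the other variables.
Hence each object is a polynomial of degree at most $m-1$ in its variable, with bounded
coefficients, plus a remainder of norm $O(\tau^s)$.

Let $T_0$ be the value of $T$ at $\bt=\bo$. When $t_v=0$,
\begin{equation}\label{e:zero}
R_v(\ba)-F_v=-\sum_k\{z_{vk}(a_k)-\av_az_{vk}(a)\}.
\end{equation}
So $T_{ve}$ vanishes there, and $T_{vv}$ has norm at most $C\kappa\le1/2$. When $\bt=\bo$, the
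part of $H_e/f(0,\cdot)$ that is linear in $\xi$ equals $-G_e$ plus a constant. Since $\pi_j$
removes constants, $T_{ee}$ and $T_{ev}$ vanish there too. Thus $T_0$ is block diagonal with
norm at most $1/2$, and $T_1=T-T_0$ has norm at most $C\tau$. Since $\tau\le\tau/w$ is small,
the system has the unique solution
\begin{equation}\label{e:neumann}
\xi=\sum_{k\ge0}(\Lambda T_1)^k\Lambda\xi^0,\qquad\Lambda=(\mathrm{Id}-T_0)^{-1},
\end{equation}
of norm at most $C$. The terms with $k\ge m$ contribute $O(\tau^s)$. Substitute the Taylor
polynomials into the other terms and into the map $\xi\mapsto F_v$, and drop all monomials of
total degree $m$ or more. This gives
\[
F_v=\Pi_v(\bt)+O(\tau^s),
\]
where $\Pi_v$ is a polynomial of total degree at most $m-1$.

The polynomials have two further properties. First, $\Pi_v$ involves $t_{v'}$ only if $v'$ is
within cyclic distance $m$ of $v$. Indeed, $F_v$ uses only $z_v$ and the $G_e$ with $e\ni v$,
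the operator $\Lambda$ is block diagonal, and each of the at most $m-1$ factors $T_1$ makes at
most one step between a vertex and an edge. Second, the formulas of Step 1 depend on an edge
only through its color and its ends. So a color preserving automorphism of the graph permutes
the $\Pi_v$ along with the variables $t_v$.

\medskip\noindent{\it Step 3: cancellation.}
Put $\Phi=\sum_v(-1)^v\Pi_v$. The maps $v\mapsto v+2k$ and $v\mapsto2k+1-v$ are color
preserving automorphisms. Permuting the variables by a map of the first kind leaves $\Phi$
unchanged. A map of the second kind changes its sign.

Let $\bt^\circ$ have $t_v=\tau$ for all $v$. It is invariant under these maps, so
$\Phi(\bt^\circ)=0$. Let $p(l)$ be the value of $\Phi$ when the entry $t_0$ of $\bt^\circ$ is
changed to $l\tau/m$. This is a polynomial in $l$ of degree at most $m-1$. Let $\bt^{(i)}$
arise from $\bt^\circ$ by changing the entry at $v_i$ to $l_i\tau/m$. Some automorphism sends
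$0$ to $v_i$, and $v_i\equiv i\pmod2$, so $\Phi(\bt^{(i)})=(-1)^ip(l_i)$.

The marked vertices are $2m+1$ apart, so each $\Pi_v$ involves at most one of them. For the
vector $\bt$ of our window it follows that
\[
\Phi(\bt)-\Phi(\bt^\circ)=\sum_i\{\Phi(\bt^{(i)})-\Phi(\bt^\circ)\}
=\sum_{l=0}^m(-1)^l\binom ml p(l)=0 .
\]
We conclude that
\begin{equation}\label{e:cancel}
\sum_v(-1)^vF_v=O(\tau^s).
\end{equation}

\medskip\noindent{\it Step 4: smoothness of the solution.}
Since $G_e$ has bounded norm, $|\psi_e|_s\le C$ on $[-\tau,\tau]$. Write
$G_e=\sum_{k\ne j}G_{ek}(y_k)$. Equation (\ref{e:H}) expresses
$G_{ek}(y_k)\av_{a,\y_{-k}}f(\tau a,\y)$ as an average of $rf$ plus finitely many averages of
$f$ against functions of bounded $L_2$ norm that do not depend on $y_k$. Hence $G_{ek}$ has a
version with $|G_{ek}|_s\le C$ on $B$.

For $v\ne0$ put $\tilde z_{vj}(x)=z_{vj}(x/t_v)$. Equation (\ref{e:z}) can be rearranged as
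\begin{multline*}
\tilde z_{vj}(x)\big\{\phi_j(x)+\kappa\av_{\ba_{-j}}f(x,t_v\ba_{-j})\big\}\\
=\kappa\av_{\ba_{-j}}\big[\{r(x,t_v\ba_{-j})-\psi_{e(v,j)}(x)-q(\ba_{-j})\}
f(x,t_v\ba_{-j})\big],
\end{multline*}
where $q$ has bounded $L_2$ norm and does not depend on $x$. So $\tilde z_{vj}$ has a version
with $|\tilde z_{vj}|_s\le C$ on $[-t_v,t_v]$. For these versions (\ref{e:z}) and (\ref{e:H})
hold everywhere. At $v=0$ we have $t_0=0$, so (\ref{e:z}) and (\ref{e:zero}) give
$z_0=T_{00}z_0$, where $T_{00}$ has norm at most $1/2$. Therefore $z_0=0$ and
$F_0=r(\bo)-\sum_j\psi_{e(0,j)}(0)$.

\medskip\noindent{\it Step 5: return to the window.}
Choose bounded numbers $\gamma_e$ with $\gamma(v)=F_v$ for all $v\ne0$. To do so, use only the
edges of a path $0,1,\dots,N-1$ and solve successively from its last vertex. By (\ref{e:alt})
and (\ref{e:cancel}), $\gamma(0)=F_0+O(\tau^s)$.

On $I_v$, with $e=e(v,j)$, put $g_j=\psi_e+\gamma_e+1_{J_v}\tilde z_{vj}$. For an edge $e$ of
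color $j$, let the $g_k$ with $k\ne j$ be given on $B_e$ by the components of $G_e-\gamma_e$.
This defines each $g_j$ on all of $S_j$, and Step 4 gives the required smoothness. Moreover
$g(\bo)=r(\bo)-F_0+\gamma(0)$, which proves (a).

On the core $Q_v$ we have $\rho(\x)=R_v(\x/t_v)-F_v$. So (c) follows from (\ref{e:quad}) and
the definition of $F_v$. On an arm $Q_e$ of color $j$,
\[
\rho(x,\y)=r(x,\y)-G_e(\y)-\psi_e(x)-\sum_{v\in e}1_{J_v}(x)\tilde z_{vj}(x).
\]
There are three kinds of section in (b), and we apply (\ref{e:quad}) to each.
\begin{itemize}
\item If $x_j=x\in I_v\setminus J_v$, the section is $B_e^{d-1}$ with $e=e(v,j)$. The average
is $O(\tau^s)$ by the definition of $\psi_e$.
\item If $x_j=x\in J_v$, the section is $B_e^{d-1}\cup J_v^{d-1}$. The integral of $\rho f$
over it, divided by $|B_e|^{d-1}$, is
\[
-\tilde z_{vj}(x)\phi_j(x)+\kappa\av_{\ba_{-j}}\big[\{R_v(\ba)-F_v\}f(t_v\ba)\big]+O(\tau^s),
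\qquad a_j=x/t_v .
\]
This is $O(\tau^s)$ by (\ref{e:z}).
\item If $x_k\in B_e$, the section lies in $Q_e$. Since $|J_v|/|I_e|=1/(4m)$ for $v\ne0$, and
$z_0=0$, the average is $\av_{\y_{-k}}H_e+O(\tau^s)$. This is $O(\tau^s)$ by (\ref{e:H}).
\qedhere
\end{itemize}
\end{proof}

\subsection{Behavior for windows with two scales}

For a given size $w$ of the enclosing cube, put
\[
\delta_n(w)=\max\big\{n^{-s/(2s+d)},\ (1+nw^{d-1})^{-2/5}\big\}.
\]

\begin{cor}\label{cor:rate}
Assume (A.1)--(A.4) and $w=w_n\ge n^{-1/(4+d)}$. With $\delta=\delta_n(w)$, take
$h=c_0^2\delta^{1/2}$, $\tau=c_0\min(\delta^{1/s},w)$ and $D=D_{w,\tau}$. Then $\hat r_D$ is
defined with probability tending to one, and $MSE[\hat r_D]=O_p(\delta^2)$, uniformly in $r$
and $f$. In particular, for fixed $w$,
\[
MSE[\hat r_D]=O_p\big(n^{-2s/(2s+d)}+n^{-4/5}\big).
\]
\end{cor}

\begin{proof}
The lower bound on $w$ and $s\ge2$ imply $\delta\to0$ and $\delta^{1/2}\le w$. Hence
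$h\le c_0\tau$. We have $nw^{d-1}\ge\delta^{-5/2}/2$, so $nw^{d-1}h$ and $nw^d$ are at least
$c\delta^{-2}$. Also $n\delta^{d/s}\ge\delta^{-2}$. Thus $n\tau^d\ge c\delta^{-2}$. The bound
of Theorem~\ref{thm:main} is therefore $O(\delta^2)$, and $\Pr(\Omega^c)=O(\delta)$.
\end{proof}

For each such $w$, no method makes better use of the data in the cube. The proof is the usual
two--point argument.

\begin{thm}\label{thm:lower}
Let the design be uniform and the errors independent $N(0,\sigma^2)$ with $\sigma>0$. For all
$n$ and $w$, every estimator $\hat r$ that uses only the design and the responses with
$\X_i\in[\x_0\pm w]$ satisfies
\[
\sup_{r\in\mathcal R_s}\Pr\big\{|\hat r-r(\x_0)|\ge c\,\delta_n(w)\big\}\ge1/4 .
\]
For estimators that use all the data, the same holds with $\delta_n(1)$ in place of
$\delta_n(w)$.
\end{thm}

\begin{proof}
Let $\omega$ be smooth with support in $[-1,1]$ and $\omega(0)=1$. Compare $r=0$ with each of
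\[
c_1b^s\prod_j\omega(x_j/b),\quad b=n^{-1/(2s+d)};\qquad\qquad
c_1b^2\omega(x_1/b),\quad b=(1+nw^{d-1})^{-1/5}.
\]
For small $c_1$ both functions lie in $\mathcal R_s$. The Kullback--Leibler divergences for the
available data are at most $Cc_1^2nb^{2s+d}$ and $Cc_1^2nw^{d-1}b^5$, respectively, and so at
most $Cc_1^2$. By Pinsker's inequality the total variation distances are at most $1/2$ for
small $c_1$. Every test therefore errs with probability at least $1/4$ under one of the two
hypotheses. The values at $\x_0$ differ by $c_1b^s$ and $c_1b^2$, which gives the claim. If all
the data are used, the same bounds hold with $w=1$.
\end{proof}

Theorem~\ref{thm:lower} also shows that the rate $n^{-4/5}$ is impossible if $w\to0$. For fixed
$w$ the window of Corollary~\ref{cor:rate} keeps its diameter, but its volume is $O(\tau)$ and
tends to zero.

\subsection{Behavior for windows of fixed shape}

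Now let $D=wD_0$ for a fixed window $D_0\subset[-1,1]^d$ with $\bo\notin\partial D_0$. This
covers the cube, every convex body or cross with $\bo$ in its interior, and the windows
$D_{w,\tau}$ with $\tau/w$ fixed. Put
\[
\delta_n^*=n^{-2s/(5s+2d-2)} .
\]

\begin{thm}\label{thm:fixed}
Let $s>2$.
\begin{itemize}
\item[(i)] Assume (A.1)--(A.4). Take $D_0=D_{1,c_0}$, $w=(\delta_n^*)^{1/s}$ and
$h=c_0^2(\delta_n^*)^{1/2}$. Then $\hat r_D$ is defined with probability tending to one, and
$MSE[\hat r_D]=O_p((\delta_n^*)^2)$, uniformly in $r$ and $f$.
\item[(ii)] Assume (A.3), and let the design and the errors be as in Theorem~\ref{thm:lower}.
For every fixed window $D_0$ with $\bo\notin\partial D_0$ there is $c>0$ such that, for all
sequences $w,h$ with $h/w\to0$ and $nw^{d-2}h^2\to\infty$,
\[
\liminf_{n\to\infty}\ \sup_{r\in\mathcal R_s}
\Pr\big\{\hat r_D\text{ is undefined or }|\hat r_D-r(\x_0)|\ge c\,\delta_n^*\big\}\ge1/4 .
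\]
\end{itemize}
\end{thm}

The bandwidth conditions in (ii) follow from assumption (A.5) of Park and Seifert (2008), and
the choice in (i) satisfies them. The proof is in the Appendix. The reason for (ii) is that a
fixed shape always admits a smooth bump of width $w$ and height $w^s$ whose additive projection
is zero.

\section{Comparison of rates}\label{sec:comp}

Table~\ref{tab:dim} lists the equivalent dimensions. For $s>2$ the value for two scales is
strictly smaller than the best value for a fixed shape. The second scale is thus needed for the
minimax rate, within the scope of Theorem~\ref{thm:fixed}.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|c|c|c|c|}\hline
 & & \multicolumn{3}{c|}{$d=10$}\\
Estimator & $\tilde d$ & $s=4$ & $s=6$ & $s=20$\\ \hline
local linear & $d$ & 10 & 10 & 10\\
local additive, cube ($s\ge4$) & $(d+1)/2$ & 5.5 & 5.5 & 5.5\\
local additive, best fixed shape & $1+2(d-1)/s$ & 5.5 & 4 & 1.9\\
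local additive, two scales (minimax) & $\max(1,2d/s)$ & 5 & 3.33 & 1\\ \hline
\end{tabular}
\caption{Equivalent dimension $\tilde d$, defined by the MSE rate $n^{-4/(4+\tilde d)}$. The
row for the cube evaluates the formula of Park and Seifert, which they state for $d\le8$.}
\label{tab:dim}
\end{center}
\end{table}

Corollary 2 of Park and Seifert (2008) states the rate $n^{-8/(9+d)}$ under two continuous
derivatives. The proof of Theorem~\ref{thm:lower} with $s=2$ shows that this rate cannot hold
uniformly over a ball of such functions. For that reason we have compared with their
Proposition 1, which assumes four derivatives and uniform design.

Our windows have $2^m(2m+1)-1$ cores and use a small fraction of the data. They show what the
method can achieve in principle, and we do not propose them for samples of ordinary size. The
tuning requires $s$ and $L$. We have not determined how far the smoothness of $f$ in (A.2) can
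be relaxed.

\section*{Appendix}

We repeatedly use the fact that the mean of $n$ independent copies of a random element of a
Hilbert space has variance at most $1/n$ times the second moment of that element. We apply it
to linear forms, and to bilinear forms with the Hilbert--Schmidt norm, which dominates the
operator norm. We call this the {\it variance bound}.

A product set $Q=Q^1\times\dots\times Q^d\subset D$ is a {\it block} in either of two cases:
\begin{itemize}
\item[(I)] each $Q^j$ is a finite union of components of $S_j$, each of length at least $2h$
and at distance more than $h$ from the rest of $S_j$;
\item[(II)] $Q$ is a cube of side at least $2h$, and $D$ contains all points within distance
$2h$ of $Q$ in the maximum norm.
\end{itemize}
In both cases $|Q|^{-1}\prod_jK_j(u_j,x_j)\,d\bu\,d\x$ is a probability measure on
$Q\times\prod_jS_j$. Under it $\x\in D$ almost surely, and the pairs $(u_j,x_j)$ are
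independent. Let $\|\cdot\|_Q$ be its $L_2$ norm, and put
\[
P_Q[\zeta]=\frac1{n|Q|}\sum_{i:\X_i\in D}\int_Q\zeta(\bu,\X_i)\prod_jK_j(u_j,X_{ij})\,d\bu .
\]
The integrand may also depend on $Y_i$. Put $p_j=|Q^j|/h$.

The denominator of $K_j$ lies between $h/2$ and $h$, and $S_j$ contains an interval of length
$h$ on at least one side of each $u\in Q^j$. Hence, for a component $\zeta_j$ with coefficients
$\alpha_j,\beta_j$,
\begin{equation}\label{e:eval}
\|\zeta_j\|_Q^2\asymp\av_{Q^j}(\alpha_j^2+\beta_j^2),\qquad
\sup_x\Big|\int_{Q^j}\zeta_j(u,x)K_j(u,x)\,du\Big|\le C\sqrt{p_j}\,\|\zeta_j\|_Q ,
\end{equation}
the second by the Cauchy--Schwarz inequality. By independence, we can move constants between
the components of any $\zeta\in\M$ so that
\begin{equation}\label{e:orth}
\|\zeta\|_Q^2=\sum_j\|\zeta_j\|_Q^2 .
\end{equation}
Finally, let $\omega_{ij}=1_D(\X_i)\prod_{k\ne j}\int_{Q^k}K_k(u,X_{ik})\,du\in[0,1]$ and
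\[
M_j(u)=\frac{|Q^j|}{n|Q|}\sum_i\omega_{ij}K_j(u,X_{ij})\,\bk_{ij}(u)\bk_{ij}(u)^\top ,
\]
so that $P_Q[\zeta_j^2]=\av_{Q^j}\{(\alpha_j,\beta_j)M_j(\alpha_j,\beta_j)^\top\}$.

\begin{lem}\label{lem:block}
Assume (A.2) and (A.3), and let $Q$ be a block. Outside an event of probability at most
$C\max_jp_j^2/(n|Q|)$, we have $P_Q[\zeta^2]\asymp\|\zeta\|_Q^2$ for all $\zeta\in\M$, and the
eigenvalues of $M_j(u)$ lie in $[c,C]$ for all $j$ and $u\in Q^j$.
\end{lem}

\begin{proof}
Both assertions hold for the expectations, since $1/L\le f\le L$. Let $\epsilon$ be a small
constant. Cut the part of $S_j$ within distance $h$ of $Q^j$ into at most $Cp_j/\epsilon$
intervals with lengths in $[\epsilon h,2\epsilon h]$. The sum of the $\omega_{ij}$ with
$X_{ij}$ in one such interval has mean of order $\epsilon n|Q|/p_j$, and variance at most its
mean. By Chebyshev's inequality, all these sums are within a factor $1\pm\epsilon$ of their
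means, except with probability $C_\epsilon p_j^2/(n|Q|)$. As functions of $X_{ij}$, the entries
of $hK_j(u,X_{ij})\bk_{ij}(u)\bk_{ij}(u)^\top$ are bounded and vanish outside $[u-h,u+h]$.
They oscillate by at most $C\epsilon$ on each interval. It follows that
$\sup_u\|M_j(u)-EM_j(u)\|\le C\epsilon$.

For $j\ne k$, consider the bilinear form $n|Q|P_Q[\zeta_j\zeta_k]$. One observation contributes
a form of rank one and norm at most $C\sqrt{p_jp_k}$, by (\ref{e:eval}). The contribution is
nonzero with probability at most $C|Q|$. By the variance bound, $P_Q[\zeta_j\zeta_k]$ differs
from its expectation by at most $\epsilon\|\zeta_j\|_Q\|\zeta_k\|_Q$ for all $\zeta_j,\zeta_k$,
except with probability $C_\epsilon p_jp_k/(n|Q|)$. With (\ref{e:orth}) we obtain
$|P_Q[\zeta^2]-EP_Q[\zeta^2]|\le C\epsilon\|\zeta\|_Q^2$. Now take $\epsilon$ small enough.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}}
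For small $c_0$ all arms and cores are blocks of type (I). Write $P_e$, $P_v$ and
$\|\cdot\|_e$ for the quantities that belong to $Q_e$ and $Q_v$. The constants $C$ below do not
grow when $c_0$ is decreased. Put
\[
n_A=n|Q_e|\asymp n\tau w^{d-1},\qquad\kappa'=\frac{|Q_v|}{|Q_e|}=\frac\kappa{4m},\qquad
p=\frac\tau h,\qquad p'=\frac wh,\qquad\chi=\sqrt{\frac\tau w}.
\]
Then $\chi^2p'=p$ and $p/n_A\asymp(nw^{d-1}h)^{-1}$. Let $\mathcal B$ denote the expression in
braces in the bound of the theorem.

\medskip\noindent{\it Step 1: coordinates on $\M$.}
Let $\zeta\in\M$ and let $e$ have color $j$. There is a unique decomposition
\[
\zeta_j=\Theta_e+\gamma_e\ \text{ on }I_e,\qquad
\sum_{k\ne j}\zeta_k=\Gamma_e-\gamma_e\ \text{ on }B_e^{d-1},
\]
in which $\gamma_e$ is a constant and
\begin{equation}\label{e:center}
\av_{B_e^{d-1}}\big[\bar\Gamma_e(\y)f(0,\y)\big]=0 .
\end{equation}
The families $\Theta=(\Theta_e)$, $\Gamma=(\Gamma_e)$ and $\gamma=(\gamma_e)$ can be varied
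independently, and we regard each of them as an element of $\M$. We have
\begin{equation}\label{e:coord}
\zeta=\Theta_e+\Gamma_e\ \text{ on }Q_e,\qquad
\zeta=\sum_{e\ni v}\Theta_e+\gamma(v)\ \text{ on }I_v^{\,d} .
\end{equation}
The second formula covers the core $Q_v$ for $v\ne0$ and the point $\x_0$ for $v=0$. Put
$\|\Theta\|^2=\sum_e\|\Theta_e\|_e^2$ and $\|\Gamma\|^2=\sum_e\|\Gamma_e\|_e^2$. Since
$|J_v|=|I_e|/(4m)$, we have $\|\Theta\|_{Q_v}\le C\|\Theta\|$.

\medskip\noindent{\it Step 2: the event $\Omega$.}
For $e=e(0,j)$ and values $V_i$, define
\[
\mathcal L_j[V]=\frac{|I_e|}{n_A}\sum_{i:\X_i\in Q_e}K_j(0,X_{ij})\,\bk_{ij}(0)V_i .
\]
Let $\Omega$ be the event that the conclusions of Lemma~\ref{lem:block} hold for all arms and
cores and that, for all $\Theta,\Gamma,e,j$,
\begin{equation}\label{e:near}
|P_e[\Theta_e\Gamma_e]|\le C\chi\|\Theta_e\|_e\|\Gamma_e\|_e,\qquad
|\mathcal L_j[\bar\Gamma_{e(0,j)}]|\le C\chi\|\Gamma\| .
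\end{equation}
By (\ref{e:center}), $f(x,\y)$ can be replaced by $f(x,\y)-f(0,\y)=O(\tau)$ in the
expectations of these two forms. The expectations therefore have norm at most $C\tau\le C\chi$.
By (\ref{e:eval}), (\ref{e:orth}) and the variance bound, the centered forms have expected
squared norm at most $Cpp'/n_A=C\chi^2p'^2/n_A$. Markov's inequality and
Lemma~\ref{lem:block} now give
\[
\Pr(\Omega^c)\le C\,\frac{p'^2}{n_A}+C\,\frac{p^2}{n\tau^d}\le\frac C{n\tau^dh^2}.
\]
We work on $\Omega$ from now on.

By (\ref{e:coord}), the criterion (\ref{e:crit}) depends only on $\Theta$, $\Gamma$ and the
numbers $\gamma(v)$, $v\ne0$. For small $\chi$, Lemma~\ref{lem:block} and (\ref{e:near}) give
$\sum_eP_e[\zeta^2]\ge c(\|\Theta\|^2+\|\Gamma\|^2)$. The cores then control the $\gamma(v)$.
So the quadratic part of the criterion is bounded and coercive in these variables, and there is
a unique minimizer in them. The matrix multiplying $(\hat\alpha_j(u),\hat\beta_j(u))^\top$ in
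(\ref{e:normal}) is invertible and continuous in $u$, so the coefficients have continuous
versions. By (\ref{e:alt}), $\gamma(0)$ is determined as well. Hence $\hat r_D$ is defined.

\medskip\noindent{\it Step 3: the scores.}
Take $g$ and $\rho$ from Proposition~\ref{prop:bias}, and define $\eta^*\in\M$ by
$\eta_j^*(u,x)=g_j(u)+g_j'(u)(x-u)$. Then $\eta_j^*(u,x)=g_j(x)+O(h^2)$ wherever
$K_j(u,x)\ne0$. So
\[
W=Y-\eta^*(\bu,\X)\quad\text{and}\quad
W^{(j)}=Y-\eta_j^*(0,X_j)-\sum_{k\ne j}\bar\eta_k^*(X_k)
\]
both equal $\varepsilon+\rho(\X)+O(h^2)$ wherever they are used below. Put
$\mathcal S(\zeta)=\sum_eP_e[W\zeta]+\kappa'\sum_{v\ne0}P_v[W\zeta]$ and
\[
Z_1=\sup_\Theta\frac{|\mathcal S(\Theta)|}{\|\Theta\|},\quad
Z_2=\sup_\Gamma\frac{|\mathcal S(\Gamma)|}{\|\Gamma\|},\quad
Z_3=\max_{v\ne0}|P_v[W]|,\quad Z_4=\max_j|\mathcal L_j[W^{(j)}]| .
\]
On $\Omega$, the $O(h^2)$ terms contribute $O(h^2)$ to each $Z_k$. For the part
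$\varepsilon+\rho(\X)$, the expectation of $\mathcal S(\zeta)$ is
\[
\frac1{|Q_e|}\sum_j\int_D\bar\zeta_j(x_j)\rho(\x)f(\x)\,d\x .
\]
Integrating first over the sections and using Proposition~\ref{prop:bias}(b), we see that this
is $O(\tau^s\|\zeta\|)$ for $\zeta=\Theta$ and for $\zeta=\Gamma$. The corresponding
expectations in $Z_3$ and $Z_4$ are $O(\tau^s)$, by parts (c) and (b) respectively.

For the centered parts we use (A.4), the boundedness of $\rho$, (\ref{e:eval}) and the
variance bound. Up to constants, their expected squared norms are at most
\[
\frac p{n_A}+\kappa'^2\frac p{\kappa'n_A},\qquad\frac{p'}{n_A},\qquad\frac1{n\tau^d},\qquad
\frac p{n_A}
\]
for $Z_1,\dots,Z_4$ respectively. Since $\kappa'\le1$ and $\chi^2p'=p$, the sum
$Z=Z_1+\chi Z_2+Z_3+Z_4$ satisfies
\begin{equation}\label{e:Z}
E[Z^21_\Omega]\le C\mathcal B .
\end{equation}

\medskip\noindent{\it Step 4: the error in norm.}
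Let $\Theta,\Gamma,\gamma$ now be the coordinates of $\Delta=\hat\eta-\eta^*$. Minimality
gives
\begin{equation}\label{e:var}
\sum_eP_e[\Delta\zeta]+\kappa'\sum_{v\ne0}P_v[\Delta\zeta]=\mathcal S(\zeta)\qquad
(\zeta\in\M).
\end{equation}
First take the $\zeta$ whose only nonzero coordinate is $\gamma_e=1$. It vanishes on all arms,
so the sum of $P_v[\Delta-W]$ over the nonzero ends $v$ of $e$ is zero. Starting from the edges
at $0$ and moving along the cycle, we get $P_v[\Delta]=P_v[W]$ for all $v\ne0$. Since
$P_v[1]\ge c$, it follows from (\ref{e:coord}) that
\begin{equation}\label{e:gamma}
|\gamma(v)|\le C(Z_3+\|\Theta\|)
\end{equation}
for $v\ne0$. By (\ref{e:alt}) this also holds for $v=0$.

Next take $\zeta=\Gamma$, which vanishes on the cores, and then $\zeta=\Theta$.
Lemma~\ref{lem:block}, (\ref{e:near}) and (\ref{e:gamma}) give
\[
\|\Gamma\|\le C(Z_2+\chi\|\Theta\|),\qquad
\|\Theta\|\le C\{Z_1+\chi\|\Gamma\|+\kappa'(Z_3+\|\Theta\|)\}.
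\]
Both $\chi$ and $\kappa'$ are small when $c_0$ is small. Therefore
\begin{equation}\label{e:norm}
\|\Theta\|+\chi\|\Gamma\|+|\gamma(0)|\le CZ .
\end{equation}

\medskip\noindent{\it Step 5: the error at $\x_0$.}
Let $e=e(0,j)$. All observations in $D$ with $K_j(0,X_{ij})\ne0$ lie in $Q_e$. If
$\alpha,\beta$ are the coefficients of $\Theta_e$, then (\ref{e:normal}) at $u=0$ reads
\[
M_j(0)\,(\alpha(0),\beta(0))^\top=\mathcal L_j[W^{(j)}]-\mathcal L_j[\bar\Gamma_e],
\]
where $M_j$ belongs to $Q_e$. Hence $|\Theta_e(0,0)|\le C(Z_4+\chi\|\Gamma\|)\le CZ$. By
(\ref{e:coord}) and (\ref{e:norm}),
\[
|\hat r_D-g(\x_0)|=\Big|\sum_{e\ni0}\Theta_e(0,0)+\gamma(0)\Big|\le CZ .
\]
The theorem follows from (\ref{e:Z}) and Proposition~\ref{prop:bias}(a). \hfill$\Box$

\paragraph{Proof of Theorem~\ref{thm:fixed}}
For (i), apply Theorem~\ref{thm:main} with $\tau=c_0w$. We have $h\le c_0\tau$,
$h^2\asymp\tau^s\asymp\delta_n^*$ and $nw^d\ge nw^{d-1}h\asymp(\delta_n^*)^{-2}$. So the bound
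is $O((\delta_n^*)^2)$, and $\Pr(\Omega^c)=O(\delta_n^*)$.

For (ii), constants may depend on $D_0$. For those $n$ with $w^s\le\delta_n^*$ we have
$\delta_n(w)\ge c\delta_n^*$, and Theorem~\ref{thm:lower} applies. It remains to prove the
lower bound with $w^s$ in place of $\delta_n^*$.

Choose $\epsilon>0$ so that $[-2\epsilon,2\epsilon]^d$ is either disjoint from $D_0$ or
contained in it. Let $\omega$ be smooth with support in $[-\epsilon/2,\epsilon/2]$,
$\omega(0)=1$ and $\int\omega=0$. Put $V(\x)=\prod_j\omega(x_j/w)$. For small $c_1$, both $r=0$
and $r=c_1w^sV$ lie in $\mathcal R_s$, and their values at $\x_0$ differ by $c_1w^s$. Use the
same design and errors under both. We show that the two estimates differ by $o_p(w^s)$ whenever
both are defined. It follows that under one of the two functions the estimate is undefined or
has error at least $c_1w^s/3$, with probability at least $1/2-o(1)$.

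If the small cube is disjoint from $D_0$, the two estimates are equal. Otherwise, by linearity,
their difference is $c_1w^s\zeta(\bo,\bo)$, where $\zeta$ minimizes (\ref{e:crit}) for the
responses $V(\X_i)$. For large $n$ the cube $Q=[-\epsilon w,\epsilon w]^d$ is a block of type
(II). Put $p=w/h$. By assumption $p^2/(nw^d)\to0$, so the conclusions of
Lemma~\ref{lem:block} hold with probability tending to one. Define
\[
\mathcal E=\frac1{n|Q|}\sum_{i:\X_i\in D}\int_{S_1\times\dots\times S_d}\zeta(\bu,\X_i)^2
\prod_jK_j(u_j,X_{ij})\,d\bu,\qquad
Z=\sup_{\eta\in\M}\frac{|P_Q[V\eta]|}{\|\eta\|_Q}.
\]
If $V(\X_i)\ne0$, the product kernel at $\X_i$ is supported in $Q$. The normal equations
therefore give
\[
c\|\zeta\|_Q^2\le P_Q[\zeta^2]\le\mathcal E=P_Q[V\zeta]\le Z\|\zeta\|_Q .
\]
Hence $\sqrt{\mathcal E}\le CZ$. After moving constants as in (\ref{e:orth}), we also have
$\|\zeta_j\|_Q\le CZ$ for all $j$. The design is uniform and $V$ integrates to zero in each
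variable, so $EP_Q[V\eta]=0$ for all $\eta\in\M$. The variance bound gives
$EZ^2\le Cp/(nw^d)$, and thus $\sqrt p\,Z=o_p(1)$.

Now consider (\ref{e:normal}) at $u=0$, multiplied by $|Q^j|/(n|Q|)$. The matrix of the
equation is at least $M_j(0)$, because $\omega_{ij}\le1$. Write
$\sum_{k\ne j}\bar\zeta_k=\bar\zeta-\bar\zeta_j$, and let $\mathcal I$ be the set of $i$ with
$\X_i\in D$ and $|X_{ij}|\le h$. It has $O_p(nw^{d-1}h)$ elements, and
\[
|\zeta_j(0,0)|\le\frac C{nw^{d-1}}\Big|\sum_{i\in\mathcal I}K_j(0,X_{ij})\bk_{ij}(0)V(\X_i)\Big|
+\frac C{nw^{d-1}h}\sum_{i\in\mathcal I}\big\{|\bar\zeta_j(X_{ij})|+|\bar\zeta(\X_i)|\big\}.
\]
The first sum has mean zero, and the first term is $O_p((nw^{d-1}h)^{-1/2})=o_p(1)$. By
(\ref{e:eval}), $|\bar\zeta_j(X_{ij})|\le C\sqrt p\,Z$ for $i\in\mathcal I$. By Jensen's
inequality, $\sum_{i\in\mathcal I}\bar\zeta(\X_i)^2\le n|Q|\mathcal E\le Cnw^dZ^2$. With the
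Cauchy--Schwarz inequality, the second term is therefore $O_p(\sqrt p\,Z)=o_p(1)$. So
$\zeta(\bo,\bo)=o_p(1)$, as required. \hfill$\Box$

\end{document}
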